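# ONE-STEP D-OPTIMUM DESIGN AND ADAPTIVE OPTIMIZATION WITH LAGGED INPUTS

Claude

*Autonomous unpublished manuscript*

We study linear regression in which the design point is a window of $q$ consecutive inputs, so that only its newest component can be chosen. This input is taken, without look-ahead, to maximize the variance function of $D$-optimum design, either alone or added with weight $\alpha_k/k$ to an estimated objective. The regression space is assumed to be closed under a natural shift, as is true of full polynomial Volterra models with an intercept. The pure design rule is then persistently exciting. For a class of tensor models that includes Hammerstein and multilinear Volterra models, it is asymptotically $D$-optimal, even among designs that ignore the lag constraint. If such a model has finitely many input levels, the design matrix stays within a bounded distance of $k$ times the optimal one. In adaptive optimization with $\alpha_k=k^a$, least squares is strongly consistent when $a>1-1/q$, and an example shows that this exponent cannot be lowered for any $q\ge2$. With finitely many input levels, any weights tending to infinity give consistency.

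*AMS subject classifications.* Primary 62K05, 62L05; secondary 62F12, 93C40.
*Key words and phrases.* Adaptive control, $D$-optimum design, De Bruijn graph, input design, strong consistency.

## 1. Introduction.

A system with memory length $q$ receives inputs $u_k$ from a set $U$ and returns observations

$$y_k=\mathbf f^\top(\mathbf x_k)\bar\theta+\varepsilon_k,\qquad \mathbf x_k=(u_k,u_{k-1},\dots,u_{k-q+1})\in\mathscr X=U^q, \tag{1.1}$$

where $\bar\theta\in\mathbb R^p$ is unknown. Let $\hat\theta^k$ be the ordinary least-squares (LS) estimator, and put

$$\mathbf M_k=\sum_{i=1}^k\mathbf f(\mathbf x_i)\mathbf f^\top(\mathbf x_i),\qquad D_k(\mathbf x)=\mathbf f^\top(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x).$$

Suppose first that all of $\mathbf x_{k+1}$ can be chosen freely. Maximizing $D_k$ then yields a $D$-optimum design in the limit [Wynn (1970)]. To maximize a worth $\eta(\bar\theta,\cdot)$ while learning $\bar\theta$, Pronzato (2000) maximizes $\eta(\hat\theta^k,\cdot)+\alpha_kD_k(\cdot)$. He proves, under monotonicity conditions, that it is enough for $\alpha_k$ to grow slightly faster than $\log k$ and more slowly than $k$.

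Pronzato points out that lagged inputs constrain successive design points, to a walk on a De Bruijn graph when $U$ is finite, and he leaves this case aside. We ask what happens if one ignores the difficulty and applies the same rules to the only component that is free. With $\mathbf z_k=(u_k,\dots,u_{k-q+2})$, so that $\mathbf x_{k+1}=(u_{k+1},\mathbf z_k)$, the rules become

$$u_{k+1}\in\arg\max_{u\in U}D_k(u,\mathbf z_k) \tag{1.2}$$

for pure design, and

$$u_{k+1}\in\arg\max_{u\in U}\ \bigl\{\eta(\hat\theta^k,(u,\mathbf z_k))+\alpha_kD_k(u,\mathbf z_k)\bigr\} \tag{1.3}$$

for adaptive optimization. Each input enters $q$ observations, and these rules look only at the first of them. The window with the largest variance is usually out of reach, so (1.2) is not a steepest-ascent method and Wynn's proof does not apply.

Stepwise maximization of a determinant has a long history in input design; see Keviczky (1975) and Goodwin and Payne (1977). It is used for neural networks by Póczos and Lőrincz (2008), and for state-space models by Blanke and Lelarge (2022, 2023), who report good empirical performance. Methods with optimality guarantees for models such as (1.1) plan ahead. Valenzuela, Rojas and Hjalmarsson (2015) and De Cock, Gevers and Schoukens (2016) solve convex programs on the De Bruijn graph, whose size is exponential in $q$. Mutný, Janik and Krause (2023) solve a planning problem at each iteration. The later results of Pronzato (2009, 2010) on one-step rules concern finite design spaces with freely chosen points.

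The only optimality result we know for (1.2) with $q\ge2$ concerns the saturated model on a finite set. There the rule takes a least-used outgoing edge of the De Bruijn graph. This is essentially a rotor walk, whose visit counts have bounded discrepancy [see Holroyd and Propp (2010)].

Section 2 shows that (1.2) is asymptotically $D$-optimal for a large class of unsaturated models, and that bounded discrepancy extends to them when $U$ is finite. Section 3 shows that the lags do have a price in (1.3): over the class of shift-closed models, the logarithmic growth required of the weights is replaced by the power $k^{1-1/q}$. This price disappears when $U$ is finite. Section 4 gives examples, Section 5 lists open questions and Section 6 contains the proofs.

We write a generic window as $\mathbf x=(s_0,\dots,s_{q-1})$, where $s_j$ is the input at lag $j$. The span of the components of $\mathbf f$ is denoted by $V$. For a probability measure $\xi$ on $\mathscr X$, let $\mathbf I(\xi)=\int\mathbf f\mathbf f^\top d\xi$. The empirical measure of $\mathbf x_1,\dots,\mathbf x_k$ is $\xi_k$, and $\mathbf I_k=\mathbf I(\xi_k)=\mathbf M_k/k$. The rules are applied for $k\ge K_0$. Ties may be broken in any way, provided that $u_{k+1}$ is $\mathscr F_k$-measurable in (1.3). We use the following assumptions.

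**A1.** $U$ is a compact subset of a Euclidean space and $\mathbf f$ is continuous. The initial inputs $u_{2-q},\dots,u_{K_0}$ are nonrandom, and $\mathbf M_{K_0}$ is positive definite.

**A2** (shift closure). For all $v\in V$ and $u\in U$, the function
$$T_uv(s_0,\dots,s_{q-1})=v(u,s_0,\dots,s_{q-2})$$
belongs to $V$.

**A3.** In some basis of $V$, the vector $\mathbf f(u,\mathbf z)$ consists of blocks $\mathbf g_j(u)\otimes\mathbf h_j(\mathbf z)$, $j=0,\dots,J$, with $\mathbf g_j(u)\in\mathbb R^{m_j}$. For some probability measure $\mu$ on $U$, the components of all the $\mathbf g_j$ together are orthonormal in $L^2(\mu)$, and $|\mathbf g_j(u)|^2\le m_j$ for all $u$ and $j$.

**A4.** $\eta$ is bounded and continuous on $\mathbb R^p\times\mathscr X$, and the weights $\alpha_k$ are positive and nonrandom.

**A5.** $\{\varepsilon_k\}$ is a martingale difference sequence for a filtration $\{\mathscr F_k\}$, and $\sup_kE\{\varepsilon_k^2|\mathscr F_{k-1}\}<\infty$ almost surely.

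A2 says that freezing the newest input leaves a function of the model, up to a shift. It implies that $V$ contains the constants. It holds, for example, for the space of all polynomials of degree at most $r$ in the window. A3 is used only in Section 2. A continuous worth defined for $\theta$ in a compact convex set satisfies A4 after composition with the projection onto that set.

## 2. Optimum design without look-ahead.

Shift closure alone prevents the design from degenerating.

**THEOREM 2.1.** *Under* A1–A2, *the sequence generated by* (1.2) *satisfies* $\liminf_k\lambda_{\min}(\mathbf I_k)>0$.

Under A3 the limit can be identified. The deterministic rule (1.2) reproduces the information matrix of an i.i.d. input with law $\mu$, although it makes no use of $\mu$.

**THEOREM 2.2.** *Under* A1–A3, *the sequence generated by* (1.2) *satisfies* $\mathbf I_k\to\mathbf I^*=\mathbf I(\mu^{\otimes q})$.

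**THEOREM 2.3.** *If* A1–A3 *hold and $U$ is finite, the sequence generated by* (1.2) *satisfies* $\sup_k\|\mathbf M_k-k\mathbf I^*\|<\infty$.

*Tensor models.* Let $\mathbf g_0=1,\mathbf g_1,\dots,\mathbf g_J$ be continuous functions with the properties listed in A3. Let $\mathscr W\subset\{0,\dots,J\}^q$ be a nonempty set of words that is closed under
$$(w_0,\dots,w_{q-1})\mapsto(w_1,\dots,w_{q-1},0).$$
We call the model with blocks
$$\mathbf g_{w_0}(s_0)\otimes\cdots\otimes\mathbf g_{w_{q-1}}(s_{q-1}),\qquad w\in\mathscr W,$$
a *tensor model*. Here are three families.

(a) Take $U=\{-1,1\}$ or $[-1,1]$, with $\mu$ uniform on $\{-1,1\}$ and $g_1(u)=u$. The words with at most $r$ ones give the multilinear Volterra model of order $r$. For $r=1$ this is the finite impulse response model with an intercept.

(b) Let $G$ be any finite-dimensional space of continuous functions on $U$ that contains the constants. Let $\mu$ be $D$-optimal for $G$, and let $(1,\mathbf g_1)$ be a $\mu$-orthonormal basis of $G$. The bound on $|\mathbf g_1|^2$ is the equivalence theorem of Kiefer and Wolfowitz (1960). The words with at most one 1 give the additive, or generalized Hammerstein, model
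$$\mathbf f(\mathbf x)=(1,\mathbf g(s_0),\dots,\mathbf g(s_{q-1})), \tag{2.1}$$
where $(1,\mathbf g)$ is any basis of $G$. The words with at most $r$ ones add all interactions of up to $r$ lags.

(c) Let $U$ be a sphere, $\mu$ the uniform law and $\mathbf g_j$ an orthonormal basis of the spherical harmonics of degree $j$. The words with $\sum w_i\le r$ give the full Volterra model of degree $r$ for vector inputs of constant power.

**COROLLARY 2.4.** *For a tensor model satisfying* A1, *the rule* (1.2) *gives*
$$\det\mathbf I_k\to\max_\xi\det\mathbf I(\xi),$$
*where the maximum is over all probability measures on $\mathscr X$. If $U$ is finite, the error is $O(1/k)$. If also $|\mathbf g_j(u)|^2=m_j$ for all $u$ and $j$, as for binary inputs in* (a), *the error is $O(1/k^2)$.*

PROOF. A2 follows from the closure of $\mathscr W$, and A3 from grouping the words by their first letter. In the tensor basis, $\mathbf I^*$ is the identity and $|\mathbf f(\mathbf x)|^2\le p$. Hence $\mu^{\otimes q}$ is $D$-optimal by the equivalence theorem, and Theorem 2.2 applies. For finite $U$, Theorem 2.3 gives
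$$\log\det\mathbf I_k=\operatorname{trace}(\mathbf I_k-\mathbf I^*)+O(k^{-2})=O(1/k).$$
The trace vanishes when $|\mathbf f|^2\equiv p$. □

The optimality of product designs in such models is classical; see Schwabe (1996). What is new is that the one-step rule attains this optimum from any initial design. For binary inputs in (a) with $r\ge1$, it also does better than an i.i.d. input with law $\mu$, whose error is of order $1/k$ in probability.

## 3. Adaptive optimization with lagged inputs.

*Weights proportional to $k$.* For $\alpha_k=\alpha k$ and freely chosen design points, Pronzato (2000) shows that the design asymptotically maximizes $H_\alpha$, where
$$H_\alpha(\xi)=\int\eta(\bar\theta,\mathbf x)\,\xi(d\mathbf x)+\alpha\log\det\mathbf I(\xi).$$
Call $\xi$ *stationary* if $(s_0,\dots,s_{q-2})$ and $(s_1,\dots,s_{q-1})$ have the same law under $\xi$. For any input sequence, all weak limit points of $\{\xi_k\}$ are stationary. In the additive model, the only effect of the lack of look-ahead is to divide the weight by $q$.

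**THEOREM 3.1.** *Consider the model* (2.1) *under* A1, A4 *and* A5. *Suppose that $\eta(\theta,\mathbf x)$ depends on $\mathbf x$ only through $s_0$, and that $\alpha_k=\alpha k$. Then, for* (1.3), *almost surely $\hat\theta^k\to\bar\theta$ and*
$$H_{\alpha/q}(\xi_k)\to\max\{H_{\alpha/q}(\xi):\xi\text{ stationary}\}.$$

*Weights of smaller order.* We measure performance by the loss with respect to the best available input,
$$r_k=\max_{u\in U}\eta(\bar\theta,(u,\mathbf z_{k-1}))-\eta(\bar\theta,\mathbf x_k),$$
and aim at
$$\frac1n\sum_{k=1}^nr_k\to0\quad\text{almost surely.} \tag{3.1}$$
Suppose that the maximum over $u$ does not depend on $\mathbf z_{k-1}$. Then (3.1) says that the average worth tends to $\max_{\mathbf x}\eta(\bar\theta,\mathbf x)$, which is Pronzato's objective. This is the case when the worth depends only on the newest input, and in regulation problems where the target is always reachable.

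**THEOREM 3.2.** *Assume* A1, A2, A4 *and* A5, *and suppose that for some $\delta>0$,*
$$(\log n)^{1+\delta}\Bigl(\sum_{k=K_0}^n\frac1{\alpha_k}\Bigr)^q=o(n). \tag{3.2}$$
*Then, for* (1.3), $\hat\theta^k\to\bar\theta$ *almost surely. If also $\alpha_k=o(k/\log k)$, then* (3.1) *holds.*

For $q=1$, condition (3.2) follows from Pronzato's growth condition $\alpha_k/(\log k)^{1+\delta}\to\infty$, and no monotonicity is needed. For $\alpha_k=k^a$, both conclusions hold when $1-1/q<a<1$. The lower limit is sharp.

**THEOREM 3.3.** *Let $q\ge2$, $0\le a<1-1/q$ and $\alpha_k=k^a$. Consider the tensor model*
$$\mathbf f(\mathbf x)=(1,\ s_0,\ s_0s_1,\ \dots,\ s_0s_1\cdots s_{q-1}),\qquad U=[-1,1], \tag{3.3}$$
*with i.i.d. $\mathscr N(0,1)$ errors. There are a parameter $\bar\theta$, a worth satisfying* A4 *and an initial design satisfying* A1 *such that, for* (1.3), *the following hold simultaneously with positive probability:*
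$$\sup_k\lambda_{\min}(\mathbf M_k)<\infty,\qquad\hat\theta^k\not\to\bar\theta,\qquad\liminf_kr_k\ge2.$$

The failure comes from inputs that are small but nonzero. They suffice to estimate the low-order terms of (3.3), and they keep the product of the last $q-1$ inputs so small that no single input can reveal much about the last term. This cannot happen on a finite De Bruijn graph.

**THEOREM 3.4.** *Assume* A1, A2, A4 *and* A5, *with $U$ finite and $\alpha_k\to\infty$. Then, for* (1.3), $\hat\theta^k\to\bar\theta$ *almost surely. If also $\alpha_k=o(k/\log k)$, then* (3.1) *holds.*

## 4. Examples.

*A quadratic response with memory.* Take (2.1) with $U=[-1,1]$ and $\mathbf g(u)=(u,u^2)$. This is a lagged version of the example in Pronzato (2000). For every $q$, the rule (1.2) attains the $D$-optimal information matrix, that of an i.i.d. input uniform on $\{-1,0,1\}$. Let the worth be the steady-state response to $s_0$, with the parameter projected onto a compact convex set containing $\bar\theta$. By Theorem 3.2, the rule (1.3) then achieves the maximal average worth when $\alpha_k=k^a$ and $1-1/q<a<1$.

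*Shift closure cannot be dropped.* Take $U=\{0,1\}$, $q=2$, $\mathbf f=(1,s_0s_1)$ and $\eta=-s_0$, with initial inputs $1,1,0$. A2 fails because $s_0\notin V$. After an input 0, the penalty does not depend on the next input. Hence (1.3) chooses 0 forever, whatever the weights, and $\lambda_{\min}(\mathbf M_k)$ stays bounded.

*The limit in Theorem 2.2 need not be optimal.* Take $U=[-1,1]$, $q=2$ and $\mathbf f=(1,s_0,s_0^2,s_1)$. A2 and A3 hold with $\mu$ uniform on $\{-1,0,1\}$, but this is not a tensor model. An i.i.d. input with masses $w/2,\,1-w,\,w/2$ at $-1,0,1$ gives the determinant $w^3(1-w)$. The rule (1.2) therefore reaches $8/81$, the value at $w=2/3$, whereas $w=3/4$ gives $27/256$. The rule overlooks that nonzero inputs are also useful one step later.

## 5. Conclusions and open questions.

In tensor models, asymptotically $D$-optimal input design needs neither planning nor randomization. In adaptive optimization over shift-closed models, the lags raise the critical growth of the weights to $k^{1-1/q}$, unless the inputs take finitely many values.

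Three questions remain. First, the full quadratic Volterra model on an interval satisfies A2 but is not a tensor model. Theorem 2.1 applies to it, but we do not know whether (1.2) is asymptotically $D$-optimal there. Second, the worth in Theorem 3.3 depends on two consecutive inputs. Smaller weights may suffice for particular models or for worths that depend only on $s_0$, and the boundary case $a=1-1/q$ is not settled. Third, our proof of Theorem 2.3 gives no useful dependence of the bound on $p$.

## 6. Proofs.

The letters $c$ and $C$ denote positive constants that do not depend on $k$ or $n$ and may change from line to line. Matrix norms are Frobenius norms, and $\mathrm{Id}$ is an identity matrix. We write $\mathbf f_k=\mathbf f(\mathbf x_k)$, $\lambda_k=\lambda_{\min}(\mathbf M_k)$ and $\|v\|_k^2=\sum_{i\le k}v(\mathbf x_i)^2$.

Both rules satisfy
$$D_k(u,\mathbf z_k)\le D_k(\mathbf x_{k+1})+b_k\qquad(u\in U,\ k\ge K_0), \tag{6.1}$$
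with $b_k=0$ for (1.2) and $b_k=2\sup|\eta|/\alpha_k$ for (1.3). The Cauchy–Schwarz inequality gives $v(\mathbf x)^2\le\|v\|_k^2D_k(\mathbf x)$ for $v\in V$. Since $T_uv(\mathbf x_k)=v(u,\mathbf z_k)$, it follows that
$$T_uv(\mathbf x_k)^2\le\|v\|_k^2\,[D_k(\mathbf x_{k+1})+b_k]. \tag{6.2}$$
Next, $\det\mathbf M_{k+1}=[1+D_k(\mathbf x_{k+1})]\det\mathbf M_k$, and $D_k\le D_{K_0}$ is bounded. Hence, for $K_0\le l\le n$,
$$\sum_{k=l}^nD_k(\mathbf x_{k+1})\le C\log\frac{\det\mathbf M_{n+1}}{\det\mathbf M_l}\le C\log\frac{Cn}{\lambda_l}. \tag{6.3}$$
Finally, for every window $\mathbf x=(s_0,\dots,s_{q-1})$,
$$T_{s_{q-1}}\cdots T_{s_0}v\ \text{ is the constant function with value } v(\mathbf x). \tag{6.4}$$

**LEMMA 1.** *Assume* A1, A2 *and* (6.1), *and let $n\ge\max(K_0,2)$. Then:*

(i) $\lambda_n\ge cn\,(\log n+\sum_{k=K_0}^nb_k)^{-q}$;

(ii) *if $b_k=O(1/k)$, then $\lambda_n\ge cn$.*

PROOF. Fix $l$ with $K_0\le l\le n$, and let $v=\mathbf w^\top\mathbf f$. For $k<l$ we use the bound $T_uv(\mathbf x_k)^2\le C|\mathbf w|^2\le C\|v\|_n^2/\lambda_n$. For $l\le k\le n$ we use (6.2) and (6.3). Summing gives
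$$\|T_uv\|_n^2\le C\,\Gamma\,\|v\|_n^2,\qquad \Gamma=1+\frac l{\lambda_n}+\log\frac{Cn}{\lambda_l}+\sum_{k=l}^nb_k .$$
By A2 this inequality can be iterated, and (6.4) yields $n\,v(\mathbf x)^2\le C\Gamma^q\|v\|_n^2$ for all $\mathbf x$. Summing over $\mathbf x=\mathbf x_1,\dots,\mathbf x_{K_0}$ gives $n\mathbf M_{K_0}\preceq C\Gamma^q\mathbf M_n$. Therefore
$$t_n:=n/\lambda_n\le C\Gamma^q. \tag{6.5}$$
The choice $l=K_0$ proves (i).

For (ii), suppose that $\{t_n\}$ is unbounded. Consider the indices $n$ for which $t_n=\max_{K_0\le k\le n}t_k\ge1$; along them $t_n\to\infty$. Take $l=\max(K_0,\lceil\lambda_n\rceil)\le n$. Then $l/\lambda_n\le C$, $n/l\le t_n$ and $n/\lambda_l=(n/l)t_l\le t_n^2$. Hence $\Gamma\le C(1+\log t_n)$, which contradicts (6.5) when $t_n$ is large. □

Theorem 2.1 is part (ii) with $b_k=0$.

*A comparison matrix.* Assume A1–A3. The rule (1.2) does not depend on the basis of $V$, so we use the basis given by A3. Let $\mathscr A$ be the algebra of block-diagonal matrices with blocks $\mathrm{Id}_{m_j}\otimes\mathbf Z_j$. Define
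$$\mathbf R(\mathbf z)=\int\mathbf f(u,\mathbf z)\mathbf f^\top(u,\mathbf z)\,\mu(du).$$
By orthonormality, $\mathbf R(\mathbf z)\in\mathscr A$, with $\mathbf Z_j=\mathbf h_j(\mathbf z)\mathbf h_j^\top(\mathbf z)$. Put
$$\mathbf R_k=\mathbf R(\mathbf z_k),\qquad\mathbf N_k=\sum_{i=0}^{k-1}\mathbf R_i,\qquad\boldsymbol\delta_k=\mathbf f_{k+1}\mathbf f_{k+1}^\top-\mathbf R_k,\qquad\boldsymbol\Delta_k=\mathbf M_k-\mathbf N_k=\sum_{i=0}^{k-1}\boldsymbol\delta_i .$$
Thus $\mathbf N_k$ is the design matrix obtained by averaging the newest input of each window over $\mu$ while keeping its past. For symmetric $\mathbf Z\in\mathscr A$,
$$\operatorname{trace}(\mathbf Z\boldsymbol\delta_k)=\sum_j\bigl(|\mathbf g_j(u_{k+1})|^2-m_j\bigr)\,\mathbf h_j^\top(\mathbf z_k)\mathbf Z_j\mathbf h_j(\mathbf z_k). \tag{6.6}$$
Consequently,
$$\operatorname{trace}(\mathbf Z\boldsymbol\Delta_k)\le0\quad\text{for every positive semidefinite }\mathbf Z\in\mathscr A. \tag{6.7}$$

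For any vector $\mathbf w$, write $\mathbf w^\top\mathbf f=\sum_j\mathbf g_j^\top\mathbf W_j\mathbf h_j$. Then $\mathbf w^\top\mathbf R\mathbf w=\sum_j|\mathbf W_j\mathbf h_j|^2$. Since $\sum_j|\mathbf g_j|^2\le p$, the Cauchy–Schwarz inequality gives
$$\mathbf f(u,\mathbf z)\mathbf f^\top(u,\mathbf z)\preceq p\,\mathbf R(\mathbf z),\qquad\text{and hence}\quad\mathbf M_k\preceq p\,\mathbf N_k. \tag{6.8}$$

**LEMMA 2.** *Under* A1–A3, $\mathbf I^*$ *is positive definite, and $\|\mathbf M_n-n\mathbf I^*\|\le C(1+\|\boldsymbol\Delta_n\|)$ for every input sequence.*

PROOF. By A2 there are matrices $\mathbf L_u$ such that $\mathbf f(u,s_0,\dots,s_{q-2})=\mathbf L_u\mathbf f(s_0,\dots,s_{q-1})$. They are continuous in $u$, because $\mathbf f(\mathscr X)$ spans $\mathbb R^p$. The linear map
$$\mathscr R(\mathbf Z)=\int\mathbf L_u\mathbf Z\mathbf L_u^\top\,\mu(du)$$
preserves the order $\preceq$. It satisfies $\mathscr R(\mathbf f_k\mathbf f_k^\top)=\mathbf R_k$, and $\mathscr R^q(\mathbf f(\mathbf x)\mathbf f^\top(\mathbf x))=\mathbf I^*$ for all $\mathbf x$.

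By (6.8), $\mathbf f(\mathbf x)\mathbf f^\top(\mathbf x)\preceq p\,\mathscr R(\mathbf f(\mathbf x')\mathbf f^\top(\mathbf x'))$ for any window $\mathbf x'$ that begins with $s_1,\dots,s_{q-1}$. Iterating $q$ times gives $\mathbf f(\mathbf x)\mathbf f^\top(\mathbf x)\preceq p^q\mathbf I^*$, so $\mathbf I^*$ is positive definite by A1.

Finally, $\mathbf N_n=\mathscr R(\mathbf M_n)+\mathbf R_0-\mathbf R_n$ and $\mathscr R^q(\mathbf M_n)=n\mathbf I^*$. Therefore
$$\mathbf M_n-n\mathbf I^*=\sum_{j=0}^{q-1}\mathscr R^j\bigl(\mathbf M_n-\mathscr R(\mathbf M_n)\bigr)=\sum_{j=0}^{q-1}\mathscr R^j(\boldsymbol\Delta_n+\mathbf R_0-\mathbf R_n).\qquad\square$$

PROOF OF THEOREM 2.2. By Lemma 2 it suffices to show that $\boldsymbol\Delta_n=o(n)$. By Theorem 2.1 and (6.8), all eigenvalues of $\mathbf M_k$ and $\mathbf N_k$ lie between $ck$ and $Ck$. In particular, $D_k=O(1/k)$ and
$$\Psi_k=\log\det\mathbf N_k-\log\det\mathbf M_k$$
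is bounded. We first bound the decrease of $\Psi_k$ from below, and then show that this decrease controls $\boldsymbol\Delta_k$.

(i) A maximum is at least an average, so (1.2) gives
$$D_k(\mathbf x_{k+1})\ge\operatorname{trace}(\mathbf M_k^{-1}\mathbf R_k). \tag{6.9}$$
Omitting the index $k$, we have the identity
$$\mathbf M^{-1}=\mathbf N^{-1}-\mathbf N^{-1}\boldsymbol\Delta\mathbf N^{-1}+\mathbf N^{-1}\boldsymbol\Delta\mathbf M^{-1}\boldsymbol\Delta\mathbf N^{-1}.$$
Multiply by $\mathbf R$ and take traces. The matrix $\mathbf N^{-1}\mathbf R\mathbf N^{-1}$ is a positive semidefinite element of $\mathscr A$, so the second term contributes a nonnegative amount by (6.7). Put $\gamma_k=\|\boldsymbol\Delta_k\mathbf N_k^{-1}\mathbf R_k^{1/2}\|$. The third term contributes at least $\gamma_k^2/\lambda_{\max}(\mathbf M_k)$. Hence
$$D_k(\mathbf x_{k+1})\ge\operatorname{trace}(\mathbf N_k^{-1}\mathbf R_k)+c\gamma_k^2/k.$$
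Concavity of $\log\det$ and the inequality $\log(1+t)\ge t-t^2/2$ for $t\ge0$ now give
$$\Psi_{k+1}-\Psi_k\le\operatorname{trace}(\mathbf N_k^{-1}\mathbf R_k)-\log[1+D_k(\mathbf x_{k+1})]\le-\frac{c\gamma_k^2}k+\frac C{k^2}.$$
Thus $\sum\gamma_k^2/k<\infty$. Kronecker's lemma gives $\sum_{k\le n}\gamma_k^2=o(n)$, and hence $\sum_{k\le n}\gamma_k=o(n)$.

(ii) Let $Q_k=\operatorname{trace}(\boldsymbol\Delta_k\mathbf N_k^{-1}\boldsymbol\Delta_k)$. By (6.8), $\mathbf f_{k+1}=\mathbf R_k^{1/2}\mathbf a_k$ for some vector with $|\mathbf a_k|^2\le p$. Hence $\boldsymbol\delta_k=\mathbf R_k^{1/2}\mathbf Y_k$, where $\mathbf Y_k=\mathbf a_k\mathbf f_{k+1}^\top-\mathbf R_k^{1/2}$ is bounded. Since $\mathbf N_{k+1}^{-1}\preceq\mathbf N_k^{-1}$,
$$Q_{k+1}\le Q_k+2\operatorname{trace}(\boldsymbol\Delta_k\mathbf N_k^{-1}\mathbf R_k^{1/2}\mathbf Y_k)+\operatorname{trace}(\boldsymbol\delta_k\mathbf N_k^{-1}\boldsymbol\delta_k)\le Q_k+C\gamma_k+C/k.$$
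Therefore $Q_n=o(n)$, and $\|\boldsymbol\Delta_n\|^2\le\lambda_{\max}(\mathbf N_n)Q_n=o(n^2)$. □

PROOF OF THEOREM 2.3. The matrix $\mathbf I^*$ is a positive definite element of $\mathscr A$. After a linear transformation of each $\mathbf h_j$, we may therefore assume that $\mathbf I^*=\mathrm{Id}$. Put $\mathbf E_k=\mathbf M_k-k\,\mathrm{Id}$, which is $o(k)$ by Theorem 2.2.

We have $kD_k(\mathbf x)\to|\mathbf f(\mathbf x)|^2$, and $\mathscr X$ is finite. So for large $k$, the input $u_{k+1}$ maximizes
$$|\mathbf f(u,\mathbf z_k)|^2=\sum_j|\mathbf g_j(u)|^2|\mathbf h_j(\mathbf z_k)|^2 .$$
The maximum equals $\sum_jm_j|\mathbf h_j(\mathbf z_k)|^2$, because this upper bound is also the $\mu$-average. Thus, for each $j$, either $|\mathbf g_j(u_{k+1})|^2=m_j$ or $\mathbf h_j(\mathbf z_k)=\mathbf 0$. By (6.6), $\boldsymbol\delta_k$ is then orthogonal to every symmetric element of $\mathscr A$, and in particular to $\mathrm{Id}$ and $\mathbf N_k$.

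Inequality (6.9) reads $\operatorname{trace}(\mathbf M_k^{-1}\boldsymbol\delta_k)\ge0$. Inserting the expansion
$$k^2\mathbf M_k^{-1}=k\,\mathrm{Id}-\mathbf E_k+O(\|\mathbf E_k\|^2/k)$$
and using Lemma 2, we obtain for large $k$
$$\operatorname{trace}(\boldsymbol\Delta_k\boldsymbol\delta_k)=\operatorname{trace}(\mathbf E_k\boldsymbol\delta_k)\le C\|\mathbf E_k\|^2/k=o(1+\|\boldsymbol\Delta_k\|).$$
Now $\boldsymbol\Delta_{k+1}=\boldsymbol\Delta_k+\boldsymbol\delta_k$, and the $\boldsymbol\delta_k$ take finitely many values. Lemma 3 in the Appendix shows that $\{\boldsymbol\Delta_k\}$ is bounded, and Lemma 2 completes the proof. □

For the adaptive results we use Corollary 3 of Lai and Wei (1982). It states that, for $\mathscr F_{k-1}$-measurable regressors and under A5, $\hat\theta^k\to\bar\theta$ almost surely provided that, almost surely and for some $\delta>0$,
$$\lambda_k\to\infty\quad\text{and}\quad[\log\lambda_{\max}(\mathbf M_k)]^{1+\delta}=o(\lambda_k). \tag{6.10}$$
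Here $\lambda_{\max}(\mathbf M_k)\le Ck$. When $\hat\theta^k\to\bar\theta$, A4 and compactness give
$$\omega_k:=\max_{\mathbf x}|\eta(\hat\theta^k,\mathbf x)-\eta(\bar\theta,\mathbf x)|\to0 .$$

PROOF OF THEOREM 3.1. The model satisfies A2. Lemma 1(ii) gives $\lambda_k\ge ck$, so $D_k=O(1/k)$ and (6.10) holds. We write $\eta(u)$ for the true worth and $m$ for the dimension of $\mathbf g$. Let $\mathbf C_\nu$ be the covariance matrix of $\mathbf g$ under a law $\nu$ on $U$, and put
$$H^*=\max_\nu\Bigl\{\int\eta\,d\nu+\alpha\log\det\mathbf C_\nu\Bigr\}.$$
The maximum is attained by upper semicontinuity, and it is finite by A1. From now on, $\nu$ denotes a maximizer.

If $\xi$ is stationary, all its coordinates have the same law $\nu'$. Fischer's inequality gives $\det\mathbf I(\xi)\le(\det\mathbf C_{\nu'})^q$, with equality for the product measure. So $H^*$ is the maximum in the statement. Since $H_{\alpha/q}$ is upper semicontinuous, $\limsup H_{\alpha/q}(\xi_n)\le H^*$.

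For the lower bound, let $\mathbf S_k$ be the residual sum-of-squares matrix in the regression of $\mathbf g(u_i)$ on $1,\mathbf g(u_{i-1}),\dots,\mathbf g(u_{i-q+1})$, over $i\le k$. Let $\hat{\mathbf g}_k$ be the corresponding prediction of $\mathbf g(u_{k+1})$. Block inversion gives
$$D_k(u,\mathbf z_k)=D_k^0+\tau_k(u),\qquad\tau_k(u)=(\mathbf g(u)-\hat{\mathbf g}_k)^\top\mathbf S_k^{-1}(\mathbf g(u)-\hat{\mathbf g}_k),$$
where $D_k^0\ge0$ is the analogue of $D_k$, at $\mathbf z_k$, for the model without $\mathbf g(s_0)$. Put $\ell_k=\log\det(\mathbf S_k/k)$. We have
$$k\int\tau_k\,d\nu\ge k\operatorname{trace}(\mathbf S_k^{-1}\mathbf C_\nu)\ge m+\log\det\mathbf C_\nu-\ell_k.$$
Comparing the maximum in (1.3) with its $\nu$-average therefore gives
$$\eta(u_{k+1})+\alpha[k\tau_k(u_{k+1})+\ell_k-m]\ge H^*-2\omega_k. \tag{6.11}$$

Moreover, $\det\mathbf S_{k+1}/\det\mathbf S_k=[1+D_k(\mathbf x_{k+1})]/(1+D_k^0)$. Hence
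$$\ell_{k+1}-\ell_k=\tau_k(u_{k+1})-m/k+O(k^{-2})=O(1/k).$$
The bracket in (6.11) thus equals $(k+1)\ell_{k+1}-k\ell_k+O(1/k)$. Summing over $k$ yields
$$\liminf_n\Bigl\{\frac1n\sum_{k\le n}\eta(u_k)+\alpha\ell_n\Bigr\}\ge H^*. \tag{6.12}$$

Finally, $\det\mathbf M_n=n\prod_{j=0}^{q-1}\det\mathbf S_n^{(j)}$. Here $\mathbf S_n^{(j)}$ is the residual sum-of-squares matrix for $\mathbf g(u_{i-j})$ regressed on the constant and the older lags in the window. Deleting the first $j$ observations, shifting the index and adding regressors shows that $\mathbf S_n^{(j)}\succeq\mathbf S_{n-j}$. Hence $\log\det\mathbf I_n\ge q\ell_n-O(1/n)$, and (6.12) gives $\liminf H_{\alpha/q}(\xi_n)\ge H^*$. □

PROOF OF THEOREM 3.2. Lemma 1(i) and (3.2) imply (6.10), so $\hat\theta^k\to\bar\theta$ almost surely. Since the penalty is nonnegative, (1.3) gives $r_{k+1}\le2\omega_k+\alpha_kD_k(\mathbf x_{k+1})$. By (6.3) with $l=K_0$,
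$$\sum_{k\le n}r_k\le o(n)+C\log n\,\max_{k\le n}\alpha_k. \tag{6.13}$$
This is $o(n)$ when $\alpha_k=o(k/\log k)$. □

PROOF OF THEOREM 3.3. Index the coordinates by $j=0,\dots,q$. Choose $\beta$ with
$$1/q<2\beta<\min\{1-a,\ 1/(q-1)\}.$$
Define
$$\phi(s)=|s|\,(1+|s|^{1/\beta})^{-\beta},\qquad\eta(\theta,\mathbf x)=\min\{\max(\theta_q,0),3\}\,s_0-|s_0-\phi(s_1)|,$$
and take any $\bar\theta$ with $\bar\theta_q=3$. Consider the reference sequence $u_k=k^{-\beta}$ for $k\ge1$, with $u_k=1$ for $k\le0$. It satisfies $u_{k+1}=\phi(u_k)$ for $k\ge1$. In steps (i)–(iii), all matrices refer to this sequence.

(i) We first estimate $\mathbf M_k$. We have $f_j(\mathbf x_k)\sim k^{-j\beta}$, with $2j\beta<1$ for $j<q$ and $2q\beta>1$. Let $\boldsymbol\Lambda_k$ be the diagonal matrix with entries $k^{1/2-j\beta}$ for $j<q$ and last entry 1. Then $\boldsymbol\Lambda_k^{-1}\mathbf M_k\boldsymbol\Lambda_k^{-1}$ converges, as follows.

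- For $i,j<q$, its $(i,j)$ entry tends to $\int_0^1t^{-(i+j)\beta}dt$. These limits form the Gram matrix of linearly independent functions.
- Its $(q,q)$ entry tends to $m_\infty=\sum_kf_q(\mathbf x_k)^2\in(0,\infty)$.
- For $i<q$, its $(i,q)$ entry tends to zero. Indeed, the first $L$ summands are negligible for fixed $L$, and the others contribute at most $C[\sum_{k>L}f_q(\mathbf x_k)^2]^{1/2}$ by the Cauchy–Schwarz inequality.

The limit is positive definite, so $\mathbf M_k\succeq c\boldsymbol\Lambda_k^2$ for large $k$.

(ii) Write $\mathbf f(u,\mathbf z_k)=\mathbf e_0+u\,\mathbf p_k$, where $\mathbf e_0$ is the first unit vector and $\mathbf p_k=(0,f_0(\mathbf x_k),\dots,f_{q-1}(\mathbf x_k))$. By (i),
$$\mathbf e_0^\top\mathbf M_k^{-1}\mathbf e_0\le C/k,\qquad\mathbf p_k^\top\mathbf M_k^{-1}\mathbf p_k\le C\bigl(k^{2\beta-1}+k^{-2(q-1)\beta}\bigr)\le Ck^{2\beta-1}.$$
Thus $u\mapsto\alpha_kD_k(u,\mathbf z_k)$ has Lipschitz constant $O(k^{a+2\beta-1})$ on $U$, and this tends to zero. Fix $K_0$ so that, for all $k\ge K_0$, the matrix $\mathbf M_k$ is positive definite and this Lipschitz constant is less than 1. Use the reference inputs up to time $K_0$ as the initial design.

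Suppose that the actual inputs agree with the reference sequence up to time $k\ge K_0$, and that $\hat\theta_q^k\le0$. The estimated worth is then $-|u-\phi(u_k)|$. So the unique maximizer in (1.3) is $\phi(u_k)$, the next reference input.

(iii) Let $\tilde\theta^k$ be the LS estimator computed from the reference inputs and the same errors. It is a Gaussian sequence with mean $\bar\theta$, and $\operatorname{Cov}(\tilde\theta^k,\tilde\theta^l)=\mathbf M_l^{-1}$ for $K_0\le k\le l$. Hence $\{\tilde\theta_q^k-3\}$ has the law of $\{W(\sigma_k^2)\}$, where $W$ is a standard Brownian motion and
$$\sigma_k^2=(\mathbf M_k^{-1})_{qq}\in[1/m_\infty,\ \sigma_{K_0}^2].$$
With positive probability, $W\le-3$ on this whole interval. The event $\{\tilde\theta_q^k\le0\text{ for all }k\ge K_0\}$ therefore has positive probability.

On this event, induction and (ii) show that the actual inputs are the reference inputs forever. Then $\lambda_k\le m_\infty$ and $\hat\theta_q^k\le0<\bar\theta_q$ for all $k\ge K_0$. Also $\eta(\bar\theta,\mathbf x_k)=3u_k\to0$, whereas the input $u=1$ always has true worth at least 2. □

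PROOF OF THEOREM 3.4. Let $n_k(\mathbf x)$ be the number of visits to the window $\mathbf x$ up to time $k$. Let $\mathscr X_\infty$ be the nonempty set of windows visited infinitely often. Then $D_k(\mathbf x_{k+1})\le1/n_k(\mathbf x_{k+1})\to0$, and $b_k\to0$.

If $v\in V$ vanishes on $\mathscr X_\infty$, then $\|v\|_k$ is bounded. By (6.2), $T_uv(\mathbf x_k)\to0$, so $T_uv$ also vanishes on $\mathscr X_\infty$. Iterating and using (6.4) gives $v=0$. Hence $\mathbf f(\mathscr X_\infty)$ spans $\mathbb R^p$, and $\lambda_k\to\infty$.

Let $\bar\varepsilon_k(\mathbf x)$ be the mean of the errors observed at $\mathbf x$ up to time $k$. Then
$$\hat\theta^k-\bar\theta=\sum_{\mathbf x:\,n_k(\mathbf x)>0}n_k(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x)\,\bar\varepsilon_k(\mathbf x).$$
The terms with $\mathbf x\notin\mathscr X_\infty$ tend to zero because $\lambda_k\to\infty$.

For the other terms, recall that a weighted LS solution is a convex combination of the solutions of the nonsingular $p\times p$ subsystems [Jacobi's formula; see Ben-Tal and Teboulle (1990)]. Applied to the indicator of $\mathbf x$, this bounds $n_k(\mathbf x)\mathbf M_k^{-1}\mathbf f(\mathbf x)$ independently of the counts. By A5, the martingale $\sum_{k:\mathbf x_k=\mathbf x}\varepsilon_k/n_k(\mathbf x)$ has summable conditional variances, so it converges almost surely. Kronecker's lemma gives $\bar\varepsilon_k(\mathbf x)\to0$ for $\mathbf x\in\mathscr X_\infty$.

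Thus $\hat\theta^k\to\bar\theta$ almost surely, and (6.13) gives the last assertion. □

## APPENDIX

A CYCLING LEMMA. With the hypothesis $\langle c_k,v_k\rangle\le0$, the following is the perceptron cycling theorem of Block and Levin (1970). Gelfand, van der Maaten, Chen and Welling (2010) use that theorem to bound errors in moment matching. Czerwiński et al. (2026) obtain quantitative bounds by constructing an invariant convex set. We need to allow a small relative error, and we include a proof, which also uses invariant convex sets.

**LEMMA 3.** *Let $\mathscr V$ be a finite subset of $\mathbb R^r$, and let $c_{k+1}=c_k+v_k$ with $v_k\in\mathscr V$. If*
$$\limsup_k\frac{\langle c_k,v_k\rangle}{1+|c_k|}\le0,$$
*then $\{c_k\}$ is bounded.*

PROOF. After rescaling, $|v|\le1$ on $\mathscr V$. Let $\mathscr L$ be the finite family of subspaces spanned by subsets of $\mathscr V$, including $\{0\}$. Choose $\rho\in(0,1]$ such that $\operatorname{dist}(v,L)\ge\rho$ whenever $L\in\mathscr L$ and $v\in\mathscr V\setminus L$. Put $t_0=0$ and $t_j=(\rho^2/16)^{r-j}$ for $1\le j\le r$. With $P_L$ the orthogonal projection onto $L^\perp$, define
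$$\Phi(c)=\max_{L\in\mathscr L}\,(1+t_{\dim L})\,|P_Lc|^2,\qquad\text{so that}\quad|c|^2\le\Phi(c)\le2|c|^2.$$

Let $L$ attain the maximum at $c=c_{k+1}$, and write $j=\dim L$, $y=P_Lc$ and $v=v_k$. If $\langle y,v\rangle\le0$, then $|P_Lc_k|=|y-P_Lv|\ge|y|$, and so $\Phi(c_{k+1})\le\Phi(c_k)$.

Suppose instead that $\langle y,v\rangle>0$. Then $v\notin L$. Comparing $L$ with $\{0\}$ in the definition of $\Phi$ gives
$$|c-y|^2\le t_j|y|^2\qquad\text{and}\qquad|c|^2\le2|y|^2.$$
Comparing $L$ with $L+\mathbb Rv$ gives
$$\frac{\langle y,v\rangle^2}{|P_Lv|^2}\ge\frac{t_{j+1}-t_j}{1+t_{j+1}}|y|^2\ge\frac{t_{j+1}}4|y|^2 .$$
Since $\sqrt{t_j}\le\rho\sqrt{t_{j+1}}/4$, it follows that
$$\langle c,v\rangle\ge\Bigl(\frac\rho2\sqrt{t_{j+1}}-\sqrt{t_j}\Bigr)|y|\ge\kappa|c|,\qquad\kappa=\rho\sqrt{t_1}/6.$$
For large $k$, the hypothesis gives $\langle c,v\rangle\le\langle c_k,v_k\rangle+1\le\frac\kappa2(2+|c|)+1$. Hence $|c|\le2+2/\kappa$.

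In both cases, $\Phi(c_{k+1})\le\max\{\Phi(c_k),\,2(2+2/\kappa)^2\}$ for all large $k$. □

## REFERENCES

BEN-TAL, A. and TEBOULLE, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

BLANKE, M. and LELARGE, M. (2022). Online greedy identification of linear dynamical systems. arXiv:2204.06375.

BLANKE, M. and LELARGE, M. (2023). FLEX: an adaptive exploration algorithm for nonlinear systems. arXiv:2304.13426.

BLOCK, H. D. and LEVIN, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* **26** 229–235.

CZERWIŃSKI, W., DADUSH, D., ERGEN, E., GHOSH, A., LASOTA, S. and ORLIKOWSKI, Ł. (2026). Greedy vector balancing. arXiv:2606.17991.

DE COCK, A., GEVERS, M. and SCHOUKENS, J. (2016). D-optimal input design for nonlinear FIR-type systems: a dispersion-based approach. *Automatica* **73** 88–100.

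GELFAND, A., VAN DER MAATEN, L., CHEN, Y. and WELLING, M. (2010). On herding and the perceptron cycling theorem. In *Advances in Neural Information Processing Systems* **23**.

GOODWIN, G. C. and PAYNE, R. L. (1977). *Dynamic System Identification: Experiment Design and Data Analysis*. Academic Press, New York.

HOLROYD, A. E. and PROPP, J. (2010). Rotor walks and Markov chains. *Contemp. Math.* **520** 105–126.

KEVICZKY, L. (1975). "Design of experiments" for the identification of linear dynamic systems. *Technometrics* **17** 303–308.

KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

MUTNÝ, M., JANIK, T. and KRAUSE, A. (2023). Active exploration via experiment design in Markov chains. In *Proceedings of AISTATS 2023*.

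PÓCZOS, B. and LŐRINCZ, A. (2008). D-optimal Bayesian interrogation for parameter and noise identification of recurrent neural networks. arXiv:0801.1883.

PRONZATO, L. (2000). Adaptive optimization and $D$-optimum experimental design. *Ann. Statist.* **28** 1743–1761.

PRONZATO, L. (2009). Asymptotic properties of nonlinear least squares estimates in stochastic regression models over a finite design space. Application to self-tuning optimisation. HAL preprint hal-00407817.

PRONZATO, L. (2010). One-step ahead adaptive $D$-optimal design on a finite design space is asymptotically optimal. *Metrika* **71** 219–238.

SCHWABE, R. (1996). *Optimum Designs for Multi-Factor Models*. Springer, New York.

VALENZUELA, P. E., ROJAS, C. R. and HJALMARSSON, H. (2015). A graph theoretical approach to input design for identification of nonlinear dynamical models. *Automatica* **51** 233–242.

WYNN, H. P. (1970). The sequential generation of $D$-optimum experimental designs. *Ann. Math. Statist.* **41** 1655–1664.
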